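# Under ETH, the largest irreducible minor governs the cost of approximating the Vavasis–Ye measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tunçel showed that the condition measure $\bar\chi(A)$ of an $m\times n$ integer matrix is NP-hard to approximate within $2^{\mathrm{poly}(n)}$. We study how far this hardness extends to structured matrices. Fix a finite family of rational subspaces and require each column to lie in one of them. Let $\mu$ be the largest degree of an irreducible factor of a determinant formed from such columns. Then $\bar\chi(A)$ can be approximated within a factor $n$ with $O(n^\mu)$ arithmetic operations. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to an absolute constant factor for *every* family with $\mu$ large enough. We also prove a dichotomy for recursively enumerable classes of row graphs: assuming FPT $\ne$ W[1], polynomial-time approximation within $2^{\mathrm{poly}(n)}$ is possible exactly when the cycles have bounded length. The exponent of the running time is exponential in that length, and under ETH this is necessary.

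**Key words.** linear programming – computational complexity – condition measure – circuit imbalance – sparsity

## 1. Introduction and preliminaries

We are concerned with the linear program
$$\min\{c^Tx:\ Ax=b,\ x\ge 0\},$$
where $A\in\mathbb Z^{m\times n}$ has rank $m$ and $n\geq 2$. Let $L$ be the binary size of $A$. We write $\log$ for the logarithm to base 2. A *basis* is a nonsingular $m\times m$ submatrix of $A$.

The interior-point method of Vavasis and Ye [17] takes $O(n^{3.5}\log(n\bar\chi(A)))$ steps, where
$$\bar\chi(A)=\max\{\|B^{-1}A\|_2:\ B\text{ is a basis of }A\}.$$
To approximate a quantity $z$ within a factor $\rho$ means to find $\xi$ with $\xi\le z\le\rho\xi$. Building on work of Khachiyan [12], Tunçel [16] proved the following.

**Theorem 1 (Tunçel).** *For every fixed $p$, it is NP-hard to approximate $\bar\chi(A)$ within $2^{n^p}$.*

Later, Dadush, Huiberts, Natura and Végh [4] obtained in polynomial time the factor $n(\bar\chi^*)^2$, where $\bar\chi^*$ is the infimum of $\bar\chi$ over column scalings; see also the survey [6]. Since $\bar\chi^*$ is not bounded in terms of $n$, this is consistent with Theorem 1.

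Both results concern arbitrary matrices, whereas a linear programming model usually restricts where its columns may lie. The effect of such restrictions on the *size* of circuits and Graver elements is studied in [3] and the work cited there. We ask which restrictions make $\bar\chi$ easy to *approximate*. We know of no earlier classification of this kind.

A *template* is a finite family $\mathcal V$ of nonzero subspaces of $\mathbb Q^m$ whose sum is $\mathbb Q^m$. A matrix *fits* $\mathcal V$ if each of its columns lies in a member of $\mathcal V$. A member may contain any number of columns, and the size of the entries is unrestricted. For members $U_1,\dots,U_m$, with repetitions allowed, $\det[v_1,\dots,v_m]$ is a polynomial on $U_1\times\dots\times U_m$. Define
$$\mu(\mathcal V):=\text{the largest degree of an irreducible factor, over }\mathbb Q,\text{ of a nonzero polynomial of this form}.$$

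When the members are coordinate subspaces, the template is a sparsity pattern. Then $\mu$ is the largest possible order of a fully indecomposable diagonal block (a "bump") in the block triangular form of a basis; compare Proposition 2. For dense matrices, $\mu=m$. For generalized networks on a graph that has a cycle, $\mu$ is the length of a longest cycle.

Our main result treats each template separately. Its $O$-constants depend on the template.

**Theorem 2.** *Fix a template $\mathcal V$, put $\mu=\mu(\mathcal V)$, and consider the matrices that fit $\mathcal V$.*

*(a) $\bar\chi(A)$ can be approximated within a factor $n$ with $O(n^\mu)$ arithmetic operations, and in time $O(L^{\mu+2})$.*

*(b) Suppose $\mu\ge2$. Let $\Lambda_1,\dots,\Lambda_\mu$ be nonempty sets, each of at most $N$ integers from $[-W,W]$, where $W\geq 1$ is an integer. For any integer $q\ge1$, one can construct in time $O(N(q+\log W)^2)$ a number $T$ and a matrix $A$ that fits $\mathcal V$, has $O(N)$ columns and has entries of size $O(q+\log W)$, such that*
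$$\bar\chi(A)>2^qT\ \text{ if }\ 0\in\Lambda_1+\dots+\Lambda_\mu,\qquad \bar\chi(A)\le T\ \text{ otherwise}.$$

*(c) Assume ETH. There is a constant $\eta>0$, independent of $\mathcal V$, such that for every integer $p$ with $1\le p\le\eta\mu$, no algorithm approximates $\bar\chi(A)$ within $2^{n^p}$ in time $O(L^{\eta\mu/p})$.*

Thus, under ETH and for $\mu\ge1/\eta$, the best exponent lies between $\eta\mu$ and $\mu+2$, whether one asks for the factor $n$ or the factor $2^n$.

Next we let the number of rows grow. The *row graph* (or dual graph) of $A$ has the rows as vertices, and two rows are adjacent if some column is nonzero in both. We say that $A$ *fits a graph* $G$ if its row graph is a spanning subgraph of $G$. Equivalently, $A$ fits the template formed by the coordinate subspaces of the cliques of $G$. The *circumference* of a graph is the length of a longest cycle; for a forest we take it to be 2.

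**Theorem 3.** *(a) There is an algorithm that approximates $\bar\chi(A)$ within a factor $n$ in time $L^{O(2^\ell)}$, where $\ell$ is the circumference of the row graph of $A$.*

*(b) Under ETH, no algorithm achieves a factor $2^{\mathrm{poly}(n)}$ in time $\phi(\ell)L^{2^{o(\ell)}}$, for any function $\phi$.*

*(c) Let $\mathcal G$ be a recursively enumerable class of graphs of unbounded circumference. Consider the matrices that fit a graph in $\mathcal G$ and have at most two nonzeros per column. Unless FPT $=$ W[1], no polynomial-time algorithm for these matrices approximates $\bar\chi(A)$ within $2^{\mathrm{poly}(n)}$, or even $\log(n\bar\chi(A))$ within $\mathrm{poly}(n)$. If $\mathcal G$ contains all cycles, both problems are NP-hard.*

A minor-closed class of unbounded circumference contains all cycles. Hence, if P $\neq$ NP, Theorem 1 holds for a minor-closed class of row graphs precisely when the class contains all cycles. In particular, it holds for treewidth two and fails for treewidth one.

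The plan of making a basis nearly singular when a sum vanishes goes back to Khachiyan [12]. Appending columns that expose such a basis is the idea of [16]. The constructions of Khachiyan and of Erickson [7] use special columns whose determinants encode the sum exactly, and an arbitrary template need not offer such columns. We use instead the first-order behaviour of an irreducible determinant at a general zero. For Theorem 2(a), we show that the factorizations of two adjacent basis determinants overlap in a forest. The form of Theorem 3(c) follows Grohe [8], and its gadget is related to the spikes and swirls used by Hliněný [9].

## 2. Review of the ingredients

A *circuit* of a matrix is a nonzero kernel vector of minimal support. For distinct columns $i,j$, let $\kappa_{ij}$ be the maximum of $|x_j/x_i|$ over the circuits $x$ with $x_i\ne0$, or $0$ if there are none. The *circuit imbalance* $\kappa(A)$ is the largest absolute value of an entry of $B^{-1}A$, over all bases $B$. It is known [4, 6] that
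$$\kappa(A)=\max\{1,\max_{i\ne j}\kappa_{ij}\},\qquad \kappa(A)\le\bar\chi(A)\le n\,\kappa(A).\tag{1}$$
By Cramer's rule,
$$\kappa(A)=\max\{|\det B'/\det B|:\ B,B'\text{ are bases differing in at most one column}\}.\tag{2}$$
Both of our algorithms compute $\kappa(A)$ exactly. Multiplying $A$ by a nonzero scalar changes none of these quantities, so we describe our constructions over $\mathbb Q$.

For subspaces $(U_e)_{e\in C}$ and $S\subseteq C$, put $U(S):=\sum_{e\in S}U_e$.

**Proposition 1 (Rado [15]).** *There exist linearly independent vectors $v_e\in U_e$, $e\in C$, if and only if $\dim U(S)\ge|S|$ for all $S\subseteq C$.*

A determinant is homogeneous of degree one in each column. So in any factorization, each column occurs in exactly one factor, and it occurs there linearly. For coordinate subspaces the next fact is a classical theorem of Frobenius. See Murota [13] for its extension to layered mixed matrices, and for block triangularization by chains of tight sets, which we use in Section 3. We include a proof.

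**Proposition 2.** *Let $U_1,\dots,U_k$ be rational subspaces whose sum has dimension $k$. Suppose that $\dim U(S)>|S|$ for every nonempty proper subset $S$ of the indices. Then the determinant, taken in that sum, is a nonzero irreducible polynomial on $U_1\times\dots\times U_k$.*

*Proof.* It is nonzero by Proposition 1. Suppose it is a product of two nonconstant polynomials, one involving $v_r$ and the other $v_s$. Write $[x,y]$ for the determinant with $x$ in position $r$, $y$ in position $s$, and variable vectors in the other positions. The three-term Plücker identity is
$$[x,y][x',y']-[x,y'][x',y]=[x,x'][y,y'].$$
For $x,x'\in U_r$ and $y,y'\in U_s$, the factorization makes the left side vanish identically.

Now $[x,x']$ is the determinant of the family in which $U_s$ is replaced by a second copy of $U_r$. By hypothesis, this family satisfies Rado's condition. So $[x,x']$ is a nonzero polynomial, and likewise $[y,y']$ is. This is a contradiction. □

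The *$k$-SUM* problem asks whether $0\in\Lambda_1+\dots+\Lambda_k$, for given finite sets of integers.

**Proposition 3.** *(a) $k$-SUM is NP-hard when $k$ is part of the input. Unless FPT $=$ W[1], it is not fixed-parameter tractable in $k$.*

*(b) Under ETH there is $\theta>0$ such that Subset Sum, on $s$ numbers of size $O(s)$, cannot be solved in time $O(2^{\theta s})$.*

For (a), a Subset Sum instance with numbers $x_r$ and target $t$ gives the sets $\{0,x_r\}$ and $\{-t\}$. W[1]-hardness is proved in [5, 1] for the version with one list and a target, which reduces to ours by colour coding. Part (b) follows from the Sparsification Lemma [10] and the textbook reduction from 3-SAT; compare [14].

The *treedepth* of the empty graph is 0. For a disconnected graph it is the maximum over the components. For a connected graph $G$ it is one plus the least treedepth of $G-v$ over the vertices $v$.

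**Proposition 4.** *(a) The treedepth of a 2-connected graph is at most its circumference.*

*(b) If the row graph of a matrix has treedepth $d$, then every circuit has at most $2^d$ nonzeros.*

*Proof.* Part (a) is [2, Theorem 2]. Part (b) is also known (compare [11]), and follows by induction on the number of rows. A circuit that contains a zero column is a singleton, which settles $d=0$. If the graph is disconnected, any other circuit belongs to one component.

If the graph is connected, delete a row so that the treedepth drops, and call the new matrix $A'$. Let $x$ be a circuit of the original matrix, with support $S$. The kernel vectors of $A'$ supported in $S$ form a space of dimension at most two. This space contains $x$ and has a basis consisting of circuits of $A'$. Hence $|S|\le2\cdot2^{d-1}$. □

## 3. The main result

Fix $\mathcal V$ and $\mu$. We begin with the algorithm. The two determinants in (2) split into factors of degree at most $\mu$, but they split in different ways. We have to understand how the two factorizations overlap.

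A *frame* is a family $(U_e)_{e\in C}$ of members of $\mathcal V$, with repetitions allowed, such that $\dim U(C)<|C|$ and $\dim U(S)\ge|S|$ for all $S\subsetneq C$. Then $2\le|C|\le m+1$, so there are finitely many frames up to relabelling. For every $j\in C$, the space $U(C\setminus\{j\})=U(C)$ has dimension $|C|-1$. Fix coordinates on this space, and let $F_j$ be the determinant of the vectors $v_e\in U_e$, $e\ne j$.

**Lemma 1.** *If $A$ fits $\mathcal V$, then $\kappa(A)$ is the maximum of $1$ and the numbers $|F_i/F_j|$. Here we range over all frames, all distinct $i,j\in C$, and all choices of columns $v_e\in U_e$ of $A$, not necessarily distinct, with $F_j\ne0$.*

*Proof.* If $F_j\ne0$, the columns $v_e$, $e\ne j$, span $U(C)$ and extend to a basis $B$ of $A$. By Cramer's rule, $\pm F_i/F_j$ is an entry of $B^{-1}v_j$.

Conversely, suppose $\kappa(A)>1$. Then it is attained by the coefficient of a column $i$ of some basis $B$ in the expansion of a nonbasic column $j$. For column $j$ and for each column of $B$, choose a member of $\mathcal V$ that contains it. These $m+1$ subspaces violate Rado's condition, so they contain a frame $C$.

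The columns indexed by $C$ are dependent, and the dependence among our $m+1$ columns is unique up to scaling. Hence $i,j\in C$, $F_j\ne0$ and $|F_i/F_j|=\kappa(A)$. □

**Lemma 2.** *Fix a frame and distinct $i,j\in C$. There are partitions $(I_s)$ of $C\setminus\{i\}$ and $(J_t)$ of $C\setminus\{j\}$ with the following properties.*

*(a) $F_i=\prod_s f_s$ and $F_j=\prod_t g_t$, where the polynomial $f_s$ involves only the vectors indexed by $I_s$, and $g_t$ only those indexed by $J_t$.*

*(b) Every part has at most $\mu$ elements.*

*(c) The bipartite graph that joins $I_s$ to $J_t$ whenever $I_s\cap J_t\ne\emptyset$ is a forest.*

*Proof.* Call $S\subsetneq C$ *tight* if $\dim U(S)=|S|$. By submodularity of $\dim U(\cdot)$,
$$S,S'\text{ tight and }S\cup S'\ne C\quad\Longrightarrow\quad S\cap S'\text{ and }S\cup S'\text{ tight}.\tag{3}$$
Take maximal chains of tight sets
$$\emptyset=X_0\subset X_1\subset\dots\subset C\setminus\{i\},\qquad \emptyset=Y_0\subset Y_1\subset\dots\subset C\setminus\{j\},$$
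and put $I_s=X_s\setminus X_{s-1}$ and $J_t=Y_t\setminus Y_{t-1}$.

Proof of (a). In coordinates adapted to the spaces $U(X_s)$, the matrix defining $F_i$ is block triangular. Its $s$-th diagonal block is formed by the images of the $v_e$, $e\in I_s$, in $U(X_s)/U(X_{s-1})$. Let $f_s$ be the determinant of this block, absorbing a constant into $f_1$. Treat $F_j$ in the same way.

Proof of (b). If $\emptyset\ne S\subsetneq I_s$, then $X_{s-1}\cup S$ is not tight, by maximality. So the images of the $U_e$, $e\in S$, span more than $|S|$ dimensions. By Proposition 2, $f_s$ is irreducible; passing from the images back to the $U_e$ only adds variables that do not occur in it.

Extend a basis of $U(C)$ to a basis of $\mathbb Q^m$ by vectors taken from members of $\mathcal V$. These members and $(U_e)_{e\ne i}$ give a nonzero $m\times m$ determinant that is divisible by $F_i$. Hence $|I_s|=\deg f_s\le\mu$. Similarly $|J_t|\le\mu$.

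Proof of (c). Suppose $e\in I_s\cap J_t$ and $X_s\cup Y_t\ne C$. By (3), the sets
$$X_{s-1}\cup(X_s\cap Y_t)\qquad\text{and}\qquad X_{s-1}\cup(X_s\cap Y_{t-1})$$
are tight. The first contains $e$ and the second does not. By maximality they equal $X_s$ and $X_{s-1}$, respectively. Thus $I_s\subseteq J_t$, and by symmetry $I_s=J_t$. The edge $I_sJ_t$ is then a component by itself.

Consequently, every edge $I_sJ_t$ of a cycle satisfies $X_s\cup Y_t=C$. Given a cycle, choose $I_s$ on it with $s$ least, and let $J_t,J_{t'}$ be its neighbours on the cycle, with $t<t'$. The other neighbour of $J_{t'}$ is some $I_{s'}$ with $s'>s$. An element of $I_{s'}\cap J_{t'}$ lies outside $X_s\cup Y_t$, which is a contradiction. □

*Proof of Theorem 2(a).* By (1) and Lemma 1, it suffices to maximize $|F_i/F_j|$ for one frame and one pair $i,j$. An assignment of columns to the indices in $I_s$ gets the weight $|f_s|$. An assignment to $J_t$ gets the weight $1/|g_t|$, or $0$ if $g_t=0$. We must maximize the product of the weights over assignments that agree on shared indices. Each part has at most $n^\mu$ assignments. Each index lies in at most two parts, and two such parts are adjacent in the forest.

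Root each tree and work upwards from the leaves. At each part, and for each assignment of the indices shared with its parent, record the best product in its subtree. This takes one pass through the assignments of the part, using the tables of its children. Finally, multiply the optimal values of the trees.

There are $O(n^\mu)$ operations in all. Every number has size $O(L)$, since it is a quotient of polynomials of bounded degree in the entries of $A$. □

We turn to the lower bound. Put $k=\mu\ge2$. Choose members $U_1,\dots,U_m$ whose determinant $F$ is nonzero and has an irreducible factor $f$ of degree $k$. Number them so that $f$ involves the first $k$ vectors. Consider the matrix of variable vectors
$$[\,u_1,\dots,u_m\mid w_1,\dots,w_k\,],\qquad u_r,w_r\in U_r.$$
Let $\mathcal P$ be the set of its $m\times m$ minors that use at least one $w_r$ and are not identically zero. The next lemma makes $F$ vanish without making any of these minors vanish.

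**Lemma 3.** *There are integer vectors $u_r,w_r\in U_r$ and an integer $\gamma\ge1$ such that*

*(a) $F(u)=0$;*

*(b) $P(u,w)\ne0$ for all $P\in\mathcal P$;*

*(c) for each $r\le k$, replacing $u_r$ by $w_r$ in $F(u)$ gives the value $\gamma$.*

*Proof.* We first show that $f(u_1,\dots,u_k)$ divides no $P\in\mathcal P$. Suppose that $P$ uses the column $w_r$. Whether or not it also uses $u_r$, it is invariant under the substitution $u_r\mapsto u_r+tw_r$, for every $t\in\mathbb Q$. If $f$ divided $P$, then so would all the polynomials
$$f(\dots,u_r,\dots)+t\,f(\dots,w_r,\dots),\qquad t\in\mathbb Q.$$
These are irreducible, being images of $f$ under invertible linear substitutions, and no two are proportional. A nonzero polynomial cannot have infinitely many such divisors.

Since $f$ is prime, it does not divide $Q:=\prod_{P\in\mathcal P}P$. Write $f=xf'+f''$, where $x$ is a scalar variable, $f'\ne0$, and $f',f''$ are free of $x$. Division with respect to $x$ gives
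$$(f')^eQ=Hf+R$$
for some $e\ge0$ and polynomials $H,R$, with $R$ free of $x$. We have $R\ne0$, because $f$ divides neither $f'$ nor $Q$. Give the other variables rational values with $f'R\ne0$, and solve $f=0$ for $x$. This yields (a) and (b).

Both properties survive nonzero scalings of the individual vectors. Up to sign, the determinants in (c) belong to $\mathcal P$, so we can scale the $w_r$ to make all of them equal to 1. Finally, multiply all vectors by a common denominator. □

*Proof of Theorem 2(b).* Fix the vectors of Lemma 3. For $t\in\mathbb Q^k$, let $u(t)$ be obtained from $u$ by replacing $u_r$ with $u_r+t_rw_r$ for $r\le k$. By Lemma 3, the polynomial $F(u(t))$ has constant term $0$ and linear part $\gamma\sum_rt_r$, and each $P(u,w)$ is a nonzero integer. So there is an integer $K\ge\gamma$, depending only on the template, such that $\|t\|_\infty\le1/K$ implies
$$\Big|F(u(t))-\gamma\sum_{r}t_r\Big|\le K\|t\|_\infty^2,\qquad \tfrac12\le|P(u(t),w)|\le K\quad(P\in\mathcal P).\tag{4}$$

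Put $n=m+\sum_r|\Lambda_r|$ and
$$M=2^{q+4}nK^2(2W)^k,\qquad \alpha=8KM^2W^2,\qquad \delta=\frac M\alpha,\qquad T=\frac{\alpha}{2^{q+3}K}.$$
Define $t_1(a)=(Ma+1)/\alpha$, and $t_r(a)=Ma/\alpha$ for $2\le r\le k$. The columns of $A$ are
$$u_r+t_r(a)w_r\ \ (r\le k,\ a\in\Lambda_r),\qquad w_r\ \ (r\le k),\qquad u_r\ \ (r>k).$$
We call those of the first kind *list columns*. The matrix $\alpha A$ is integral and fits $\mathcal V$. Since $n=O(W)$, its entry sizes and construction time are as claimed.

All parameters satisfy $|t_r(a)|\le2MW/\alpha\le1/K$. Thus (4) applies, and its error term is at most $1/(2\alpha)$.

Call a set of $m$ columns *transversal* if it consists of $u_{k+1},\dots,u_m$ and one list column for each $r\le k$. Let $B$ be transversal, and let $\sigma$ be the sum of its $k$ list elements. Ordering its columns naturally, we have
$$\Big|\det B-\frac{\gamma(M\sigma+1)}{\alpha}\Big|\le\frac1{2\alpha}.\tag{5}$$
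By (4), replacing the first column of $B$ by $w_1$ gives a determinant of absolute value at least $1/2$. In particular, $A$ has full row rank.

*Case 1: some transversal set $B$ has $\sigma=0$.* By (5), $0<\det B\le2K/\alpha$. The exchange just described, with (1) and (2), gives
$$\bar\chi(A)\ge\frac{\alpha}{4K}>2^qT.$$

*Case 2: no transversal set has $\sigma=0$.* We assign an order $\nu(B)$ to each basis $B$. If $B$ is transversal, put $\nu(B)=1$. Otherwise, let $\nu(B)$ be the number of indices $r$ for which $B$ contains two list columns from $\Lambda_r$. We claim that
$$\tfrac12\,\delta^{\nu(B)}\le|\det B|\le K(2W)^k\delta^{\nu(B)}.\tag{6}$$

For transversal $B$ we have $1\le|\sigma|\le kW$. Then (5) gives $\delta/2\le|\det B|\le2kKW\delta$, which implies (6).

Now let $B$ be any other basis. For each $r$, it contains at most two columns among $w_r$ and the list columns from $\Lambda_r$, since all of these lie in a plane. Whenever it contains two such list columns, with elements $a\ne a'$, subtract one from the other to get $\delta(a'-a)w_r$. This shows that
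$$\det B=\pm\,\delta^{\nu(B)}\Big(\prod(a'-a)\Big)P(u(t),w)$$
for some minor $P$. Here $t_r$ is the parameter of the remaining list column from $\Lambda_r$, or $0$ if there is none. The minor $P$ uses some $w_r$, because $B$ is not transversal. It is not identically zero, because $B$ is nonsingular. So $P\in\mathcal P$, and (6) follows from (4) and $1\le|a'-a|\le2W$.

Exchanging one column changes the order by at most one. This is clear if neither basis is transversal, and a basis adjacent to a transversal one has order $0$ or $1$. Since $\delta<1$, relations (1), (2) and (6) give
$$\bar\chi(A)\le\frac{2nK(2W)^k}{\delta}=T.\qquad\square$$

*Proof of Theorem 2(c).* Take $\theta\le1$ as in Proposition 3(b), and put $\eta=\theta/4$. Suppose that an algorithm of the stated kind exists. Given a Subset Sum instance with $s$ numbers, split them into $\mu$ groups of at most $\lceil s/\mu\rceil$ numbers. Let $\Lambda_r$ be the set of subset sums of the $r$-th group, and subtract the target from the elements of $\Lambda_1$.

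The number of columns in part (b) is $n=O(2^{s/\mu})$, and it does not depend on $q$. So we may take $q=n^p$. Then $L=O(2^{2ps/\mu})$, and the construction takes time $O(2^{3ps/\mu})=O(2^{3\eta s})$. The algorithm runs in time $O(2^{2\eta s})$, and its output exceeds $T$ exactly when the instance has a solution. This contradicts Proposition 3(b). □

In this construction $\log(nT)=q+O(1+\log W)$. So for large $q$ it also gives a gap of any factor below 2 for $\log(n\bar\chi(A))$. We do not know whether every template admits a larger gap for the logarithm. In the next section we obtain any polynomial gap on cycles.

## 4. The result for row graphs

*Proof of Theorem 3(a).* We compute all $\kappa_{ij}$ recursively, allowing matrices of deficient rank, and then use (1).

Suppose that the matrix has at most two rows, or that its row graph is 2-connected. By Proposition 4(a), the treedepth $d$ of the graph is at most $\ell$. We find $d$ from the recursive definition in time $m^{O(d)}$. By Proposition 4(b), we can then list all circuits by examining the sets of at most $2^d$ columns.

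Otherwise, the rows are covered by sets $R_1,R_2$, each of size at least two, such that $R_1\cap R_2=\{v\}$ and no edge joins $R_1\setminus\{v\}$ to $R_2\setminus\{v\}$. Partition the columns into sets $E_1,E_2$ so that those in $E_t$ are supported in $R_t$. The spans of $E_1$ and $E_2$ meet either in $\{0\}$ or in the line through the unit vector $e_v$.

In the first case, every circuit lies in $E_1$ or in $E_2$, and we treat the two sets separately, on the rows $R_1$ and $R_2$.

In the second case, let $A_t$ consist of $E_t$ and one extra column $z=e_v$, restricted to the rows $R_t$. If a circuit of $A$ meets both $E_1$ and $E_2$, each of its two halves uses independent columns and represents a nonzero multiple of $e_v$. Conversely, any two such representations combine into a circuit. So, up to scaling, these circuits are exactly the vectors $(x^1,x^2)$ such that $(x^1,1)$ is a circuit of $A_1$ and $(x^2,-1)$ is a circuit of $A_2$. Both $A_1$ and $A_2$ have a circuit through $z$. Therefore
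$$\kappa_{ij}(A)=\begin{cases}\kappa_{ij}(A_t)&\text{if } i,j\in E_t,\\ \kappa_{iz}(A_t)\,\kappa_{zj}(A_{3-t})&\text{if } i\in E_t,\ j\in E_{3-t}.\end{cases}$$

The row graphs of the pieces are subgraphs of the original one. Since $(|R_1|-1)+(|R_2|-1)=m-1$, the recursion has at most $m$ leaves, each with at most $n+m$ columns. Each computed value is a product of at most $m$ circuit ratios from the leaves, so it has size polynomial in $L$. The total time is $L^{O(2^\ell)}$. □

*Proof of Theorem 3(b).* For $h\ge3$, take a complete binary tree with $2^h-1$ vertices. Join each pair of siblings, and join every leaf to the root. Call the resulting graph $G_h$.

After the root is deleted, all blocks are triangles except for one edge. A path in this graph uses edges from at most $2h-3$ blocks, and at most two edges from each. A cycle of $G_h$ is therefore either a triangle or such a path closed through the root. So $G_h$ has circumference at most $4h$.

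Assign to each inner vertex the clique formed by it and its two children. Assign to each leaf the clique formed by it and the root. The digraph in which each vertex points to the other members of its clique is strongly connected. Hence the cliques of a nonempty proper vertex set $S$ cover more than $|S|$ vertices. By Proposition 2, the template of $G_h$ has $\mu=2^h-1$.

On this template, an algorithm as in (b) would run in time $O(L^{2^{o(h)}})$. For large $h$, this contradicts Theorem 2(c). □

*Proof of Theorem 3(c).* An approximation of $\bar\chi$ within $2^{n^p}$ yields one of $\log(n\bar\chi)$ within $1+n^p$. So it suffices to rule out a factor $n^p$ for the logarithm, for each fixed $p$.

Given a $k$-SUM instance, enumerate $\mathcal G$ until a graph $G$ appears that has a cycle of length at least $k$. The time needed, and the number $m$ of vertices of $G$, depend only on $k$. If $\mathcal G$ contains all cycles, take instead the cycle of length $\max\{k,3\}$.

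By adding sets $\{0\}$ to the instance, we may assume that the cycle has length exactly $k\ge3$. Number its vertices $1,\dots,k$, and let $r^+$ denote the successor of $r$ on it. Let $W\ge1$ bound the absolute values of all numbers in the instance.

The columns of $A$ are
$$e_r-g(a)\,e_{r^+}\qquad(1\le r\le k,\ a\in\Lambda_r),$$
all the unit vectors, and enough further copies of $e_1$ to ensure $n\ge\log(18kW)$. To define the gains $g(a)$, put $q=n^{p+3}$, so that $2^q\ge2kW$. Let $g(a)$ be a dyadic rational of size $O(q)$ with
$$0<\ln g(a)-\frac a{kW}\le\frac{2^{-q}}k.\tag{7}$$
Such a number is found in polynomial time from the exponential series. The matrix $A$ fits $G$ and has at most two nonzeros per column.

Suppose that $a_1+\dots+a_k=0$, with $a_r\in\Lambda_r$. The corresponding columns, together with $e_{k+1},\dots,e_m$, have determinant $1-\prod_rg(a_r)$. By (7), this is nonzero and at most $2^{1-q}$ in absolute value. Replacing the $k$-th column by $e_k$ gives determinant 1. By (1) and (2),
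$$\log(n\bar\chi(A))\ge q.$$

Now suppose that there is no solution, and let $B$ be a basis. Expand $\det B$ along rows or columns with a single nonzero for as long as possible. Whatever remains has exactly two nonzeros in each row and column. It therefore consists of disjoint pairs of columns on a common edge, or of one column on each edge of the cycle. So $\det B$ is a product of at most $m$ factors of the forms
$$\pm1,\qquad \pm g(a),\qquad \pm\big(g(a)-g(a')\big)\ \ (a\ne a'),\qquad \pm\Big(1-\prod_rg(a_r)\Big).$$

By (7), we have $1/2\le g(a)\le2$ and $|\ln g(a)-\ln g(a')|\ge1/(2kW)$. Also, $\ln\prod_rg(a_r)$ lies in $[-1,7/6]$ and has absolute value at least $1/(2kW)$. Hence every factor has absolute value between $1/(6kW)$ and $3$. By (2), $\kappa(A)\le(18kW)^m$, and so
$$\log(n\bar\chi(A))\le2\log n+n^2\le2n^2.$$

Since $q>2n^{p+2}$, an approximation within $n^p$ decides the instance. The reduction runs in fixed-parameter time in general, and in polynomial time when $\mathcal G$ contains all cycles. Proposition 3(a) completes the proof. □

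## References

1. Abboud, A., Lewi, K., Williams, R. (2014): Losing weight by gaining edges. Proc. ESA 2014; arXiv:1311.3054
2. Briański, M., Joret, G., Majewski, K., Micek, P., Seweryn, M.T., Sharma, R. (2023): Treedepth vs circumference. Combinatorica **43**; arXiv:2211.11410
3. Briański, M., Koutecký, M., Král', D., Pekárková, K., Schröder, F. (2022): Characterization of matrices with bounded Graver bases and depth parameters and applications to integer programming. Proc. ICALP 2022; arXiv:2202.05299
4. Dadush, D., Huiberts, S., Natura, B., Végh, L.A. (2020): A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. Proc. STOC 2020; arXiv:1912.06252
5. Downey, R.G., Fellows, M.R. (1995): Fixed-parameter tractability and completeness II: On completeness for W[1]. Theor. Comput. Sci. **141**, 109–131
6. Ekbatani, F., Natura, B., Végh, L.A. (2021): Circuit imbalance measures and linear programming. arXiv:2108.03616
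7. Erickson, J. (1999): New lower bounds for convex hull problems in odd dimensions. SIAM J. Comput. **28**, 1198–1214
8. Grohe, M. (2007): The complexity of homomorphism and constraint satisfaction problems seen from the other side. J. ACM **54**, Article 1
9. Hliněný, P. (2006): On matroid representability and minor problems. Proc. MFCS 2006
10. Impagliazzo, R., Paturi, R., Zane, F. (2001): Which problems have strongly exponential complexity? J. Comput. Syst. Sci. **63**, 512–530
11. Kardoš, F., Král', D., Liebenau, A., Mach, L. (2017): First order convergence of matroids. Eur. J. Comb. **59**, 150–168
12. Khachiyan, L. (1995): On the complexity of approximating extremal determinants in matrices. J. Complexity **11**, 138–153
13. Murota, K. (2000): Matrices and Matroids for Systems Analysis. Springer, Berlin
14. Pătraşcu, M., Williams, R. (2010): On the possibility of faster SAT algorithms. Proc. SODA 2010, 1065–1075
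15. Rado, R. (1942): A theorem on independence relations. Q. J. Math. **13**, 83–89
16. Tunçel, L. (1999): Approximating the complexity measure of Vavasis-Ye algorithm is NP-hard. Math. Program. **86**, 219–223
17. Vavasis, S.A., Ye, Y. (1996): A primal-dual interior point method whose running time depends only on the constraint matrix. Math. Program. **74**, 79–120
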